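\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ta}{\mathtt{a}}
\newcommand{\tb}{\mathtt{b}}
\newcommand{\N}{\mathbb{N}}

\DeclareMathOperator{\Shuffle}{Shuffle}
\DeclareMathOperator{\Insert}{Insert}
\DeclareMathOperator{\Erase}{Erase}
\DeclareMathOperator{\Morphism}{MorphIm}
\DeclareMathOperator{\Projection}{Projection}
\DeclareMathOperator{\Abelian}{AbelianEq}
\DeclareMathOperator{\Subword}{Subword}
\DeclareMathOperator{\Times}{Times}

\begin{document}

\title{Two Short Proofs on the Satisfiability of\\ Extended Word Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Day, Ganesh, He, Manea and Nowotka showed that the existential theory of word equations over two or more letters becomes undecidable when any one of seven predicates is added: abelian equivalence, shuffle, projection, scattered subword, insertion, erasure or, given a third letter, morphic image. We give a short proof that assumes only the undecidability of Hilbert's tenth problem. For morphic images, one atom expresses a product and two letters suffice, which answers a question of those authors. We also give a short proof of their theorem that satisfiability is NP-complete for a strictly regular-ordered equation with linear length constraints and one finite automaton per variable.
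\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{word equation} $U=V$ asks for words that, when substituted for the variables of $U$ and $V$, make the two sides identical. For example, $x\ta\tb=\ta\tb x$ is solved exactly by the powers of $\ta\tb$. Makanin~\cite{makanin} proved that the existence of a solution is decidable. Problems about strings usually come with further conditions, and one would like to know which of these preserve decidability.

B\"uchi and Senger~\cite{buchi} showed that counting letters does not. Their idea is that powers of $\ta^m\tb$ are described by an equation, and that $(\ta^m\tb)^n$ contains $n$ letters $\tb$ and $mn$ letters $\ta$. Counting thus gives multiplication, and with it Hilbert's tenth problem. Halfon, Schnoebelen and Zetzsche~\cite{halfon} used the same idea for the subword order, even without concatenation, and Ciobanu and Garreta~\cite{ciobanu} used it in groups. Recently, undecidability with length constraints alone was announced by Li (see~\cite{mansutti}), by Gambhir~\cite{gambhir}, and by Mansutti and Starchak~\cite{mansutti}. These results need much longer arguments, and we do not use them.

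Day, Ganesh, He, Manea and Nowotka~\cite{day,dayRP} studied a range of extensions. We take as their main theorem the undecidability of the theory with any one of seven natural predicates \cite[Theorem~4.11]{day}. For six of these, their proof defines letter counting on all words and then cites~\cite{buchi}. For the seventh, ``$y$ is a morphic image of $x$'', it builds $(\ta^m\tb)^n$ and extracts the product with three atoms of the predicate and a third letter. The binary case is left open. On the decidable side, they show that strictly regular-ordered equations with length and regular constraints have an NP-complete satisfiability problem \cite[Theorem~5.4]{day}. Lin and Majumdar~\cite{lin} later obtained decidability for a larger class, using Presburger arithmetic with divisibility.

\paragraph{Our Contributions:}
We prove the undecidability theorem for all seven predicates over every finite alphabet with at least two letters. As in the earlier proofs, the problem we reduce from is Hilbert's tenth. Nothing else is assumed. There are three simplifications.

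Firstly, a morphism can multiply by itself, since $\tb\mapsto\ta^m$ sends $\tb^n$ to $\ta^{mn}$. One atom both forces this morphism and applies it. The trick of pinning down a morphism with a doubled marker letter comes from~\cite{day}, but the word $(\ta^m\tb)^n$ and the third letter are no longer needed. We know of no earlier solution of the binary case.

Secondly, for the other six predicates we keep the word $(\ta^m\tb)^n$ of B\"uchi and Senger, but we never define counting on all words. We only compare a binary word with a power of $\ta$ and a power of $\tb$. Each predicate does this directly, with no auxiliary variables and independently of the alphabet.

Thirdly, we write the unknowns of a polynomial as powers of $\tb$ and its values as powers of $\ta$. A polynomial can be evaluated by only ever multiplying a value by an unknown. So the separate conversion between the two letters (as in items (17) and (18) in the proof of \cite[Theorem~3.3]{halfon}) disappears.

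Since Section~5 of~\cite{day} calls the NP-completeness result its main theorem, we reprove that too, again with one automaton per variable. The original proof separates overlapping from non-overlapping variables, parametrises solutions by their periods, and takes hardness from~\cite{dmn}. We treat all variables alike, using one small automaton each, and obtain hardness in two lines. The other results of~\cite{day}, and the further extensions in~\cite{dayRP}, are not treated here.

\paragraph{Organization:}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:undec} proves the undecidability theorem, and Section~\ref{sec:dec}, which is independent of it, proves the NP-completeness theorem. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

Let $\N=\{0,1,2,\ldots\}$, and let $A$ be a finite alphabet containing two distinct letters $\ta$ and $\tb$. We write $\varepsilon$ for the empty word, $|w|$ for the length of $w$, and $|w|_c$ for the number of occurrences of the letter $c$ in $w$. Morphisms may erase letters. A \emph{projection} is a morphism that fixes the letters of some subset of $A$ and erases the others.

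A \emph{pattern} is a word made of letters of $A$ and variables, and a \emph{word equation} $U=V$ is a pair of patterns. A \emph{substitution} $h$ replaces each variable by a word of $A^*$; it is a \emph{solution} if $h(U)=h(V)$. The \emph{existential theory of word equations with a predicate $R$} consists of the existentially quantified Boolean combinations of equations and $R$-atoms that are true in $A^*$. We allow patterns as arguments of $R$. This is only an abbreviation, as an equation can name a pattern by a fresh variable.

We need one special case of the classical description of commuting words. The same induction appears in \cite[Lemma~2.5]{mansutti}.

\begin{lemma}\label{lem:commute}
Let $u=c^md$, where $c,d$ are distinct letters and $m\in\N$. Then $wu=uw$ if and only if $w\in u^*$. In particular, $wd=dw$ if and only if $w\in d^*$.
\end{lemma}
\begin{proof}
Powers of $u$ commute with $u$. Conversely, let $wu=uw$ with $w\ne\varepsilon$. Then $w$ ends in $d$ and is a prefix of $c^mdw$, so $w=uw'$ for some $w'$. Cancelling $u$ gives $w'u=uw'$, and we conclude by induction on $|w|$.
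\end{proof}

Hilbert's tenth problem is used in the following standard form.

\begin{theorem}[Davis, Putnam, Robinson, Matiyasevich; see~\cite{matiyasevich}]\label{thm:h10}
It is undecidable whether, for given polynomials $P,Q\in\N[t_1,\ldots,t_r]$, the equation $P=Q$ has a solution in $\N^r$.
\end{theorem}

The remaining notions concern Section~\ref{sec:dec} only. An equation is \emph{strictly regular-ordered} if it has the form
\begin{equation}\label{eq:sro}
u_0x_1u_1\cdots x_nu_n=v_0x_1v_1\cdots x_nv_n
\end{equation}
with distinct variables $x_i$ and words $u_i,v_i\in A^*$. As in~\cite{day}, \emph{linear length constraints} are a system of linear Diophantine equations in the lengths $|h(x)|$, and \emph{regular constraints} give, for each variable $x$, one finite automaton that must accept $h(x)$. We use two standard facts. Solvability over $\N$ of a system of linear equations with integer coefficients, written in binary, is in NP~\cite{papadimitriou}. \textsc{Exact Cover}, which asks whether some of the given subsets $S_1,\ldots,S_n$ of a finite set form a partition of it, is NP-hard~\cite{karp}.

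\section{Undecidability Results}
\label{sec:undec}

The seven predicates of~\cite{day} are as follows.

\begin{definition}\label{def:predicates}
For $x,y,z\in A^*$:
\begin{itemize}
\item $\Abelian(x,y)$ means that $|x|_c=|y|_c$ for every $c\in A$;
\item $\Shuffle(x,y,z)$ means that $z$ is an interleaving of $x$ and $y$;
\item $\Projection(x,y)$ means that some projection maps $x$ to $y$;
\item $\Subword(x,y)$ means that $x$ is a subsequence of $y$;
\item $\Insert(x,y,z)$ means that inserting zero or more copies of $y$ into $x$ can produce $z$;
\item $\Erase(x,y,z)$ means that deleting some or all occurrences of $y$ from $x$ can produce $z$;
\item $\Morphism(x,y)$ means that some morphism $A^*\to A^*$ maps $x$ to $y$.
\end{itemize}
\end{definition}

A \emph{product formula} is an existential formula $\Times(x,y,z)$ such that
\[
\Times(\ta^m,\tb^n,\ta^k)\iff k=mn\qquad\text{for all }m,n,k\in\N.
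\]
Its behaviour on other arguments is irrelevant. We give one for each predicate.

\begin{proposition}\label{prop:morphism}
The atom $\Morphism(\tb\,\ta\ta\,\tb\tb\,y,\ x\,\tb\tb\,xx\,z)$ is a product formula.
\end{proposition}
\begin{proof}
For $(x,y,z)=(\ta^m,\tb^n,\ta^k)$, the atom says that some morphism $g$ satisfies
\[
g(\tb\,\ta\ta\,\tb^{n+2})=\ta^m\,\tb\tb\,\ta^{2m+k}.
\]
If $k=mn$, take $g(\ta)=\tb$ and $g(\tb)=\ta^m$. Conversely, let $g$ be such a morphism. The left side contains at least three copies of $g(\tb)$, and the right side has only two occurrences of letters other than $\ta$. So $g(\tb)=\ta^j$ for some $j$, and hence $g(\ta)=\ta^r\tb\ta^s$ for some $r,s$. The two letters $\tb$ are adjacent, so $r=s=0$. The first block of letters $\ta$ now gives $j=m$, and the last gives $(n+2)m=2m+k$.
\end{proof}

\begin{proposition}\label{prop:six}
Each of the other six predicates has a product formula.
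\end{proposition}
\begin{proof}
Let $C(w,y,z)$ be the formula in the row of the given predicate.
\begin{center}
\begin{tabular}{ll}
\toprule
Predicate & $C(w,y,z)$\\
\midrule
$\Abelian$ & $\Abelian(w,zy)$\\
$\Shuffle$ & $\Shuffle(z,y,w)$\\
$\Projection$ & $\Projection(w\ta,z\ta)\land\Projection(w\tb,y\tb)$\\
$\Insert$ & $\Insert(z,\tb,w)\land\Insert(y,\ta,w)$\\
$\Erase$ & $\Erase(w,\tb,z)\land\Erase(w,\ta,y)$\\
$\Subword$ & $\Subword(z,w)\land\lnot\Subword(z\ta,w)$\\
 & $\quad{}\land\Subword(y,w)\land\lnot\Subword(y\tb,w)$\\
\bottomrule
\end{tabular}
\end{center}
For $w\in\{\ta,\tb\}^*$, Definition~\ref{def:predicates} shows in each row that $C(w,\tb^n,\ta^k)$ holds exactly when $|w|_\ta=k$ and $|w|_\tb=n$. (In the third row, the appended letter forces the projection to keep that letter.) Put
\[
\Times(x,y,z):=\exists w.\ wx\tb=x\tb w\ \land\ C(w,y,z).
\]
Let $(x,y,z)=(\ta^m,\tb^n,\ta^k)$. By Lemma~\ref{lem:commute}, the equation says that $w=(\ta^m\tb)^j$ for some $j\in\N$. Then $C$ says that $mj=k$ and $j=n$. Such a $j$ exists if and only if $k=mn$.
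\end{proof}

\begin{theorem}\label{thm:main}
Over every finite alphabet with at least two letters, the existential theory of word equations with any one of $\Abelian$, $\Shuffle$, $\Projection$, $\Subword$, $\Insert$, $\Erase$, $\Morphism$ is undecidable.
\end{theorem}
\begin{proof}
Let $\Times$ be a product formula for the predicate, and let $P,Q\in\N[t_1,\ldots,t_r]$. As sums of monomials, $P$ and $Q$ can be written as expressions built from $0$ and $1$ by the operations $F+G$ and $F\cdot t_i$. Give each subexpression a pattern:
\[
[0]=\varepsilon,\qquad [1]=\ta,\qquad [F+G]=[F]\,[G],\qquad [F\cdot t_i]=z_{F,i},
\]
where $z_{F,i}$ is a fresh variable. With further variables $y_1,\ldots,y_r$, form the conjunction of
\begin{enumerate}
\item[(i)] $y_i\tb=\tb y_i$, for $1\le i\le r$;
\item[(ii)] $z_{F,i}\,\ta=\ta\,z_{F,i}\ \land\ \Times([F],y_i,z_{F,i})$, for each subexpression $F\cdot t_i$;
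\item[(iii)] $[P]=[Q]$.
\end{enumerate}
By Lemma~\ref{lem:commute}, (i) says that $y_i=\tb^{n_i}$ for some $\bar n=(n_1,\ldots,n_r)\in\N^r$. If $[F]$ has the value $\ta^m$, the conjunct of (ii) for $F\cdot t_i$ then holds exactly when $z_{F,i}=\ta^{mn_i}$. By induction on subexpressions, for each $\bar n$ exactly one choice of the $z_{F,i}$ satisfies (ii), and it gives every $[F]$ the value $\ta^{F(\bar n)}$. So (iii) says that $P(\bar n)=Q(\bar n)$. The conjunction is computable from $P$ and $Q$, and it is satisfiable if and only if $P=Q$ has a solution in $\N^r$. Theorem~\ref{thm:h10} completes the proof.
\end{proof}

\section{Decidability with Restricted Form}
\label{sec:dec}

\begin{theorem}\label{thm:np}
Satisfiability of a strictly regular-ordered word equation with linear length constraints and one finite automaton per variable is NP-complete. This holds for deterministic and for nondeterministic automata.
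\end{theorem}

We cut the equation into independent equations $px=xq$ and recognise the solutions of each by an automaton. Both tools are familiar. Splitting equations where the lengths are known is common in string solving (see, e.g.,~\cite{nepeivoda}), and the automaton is essentially the Nielsen graph of $px=xq$ (see \cite[Section~3.1]{lin}).

We compute in the free group over $A$. Let $W$ be the set of words of $A^*$ of length at most $|UV|$, where $U=V$ is equation~\eqref{eq:sro}. An \emph{offset pair} is a pair $(p,q)$ with $p,q\in W$ or with $p^{-1},q^{-1}\in W$.

\begin{lemma}\label{lem:split}
A substitution $h$ solves~\eqref{eq:sro} if and only if there are offset pairs $(p_1,q_1),\ldots,(p_n,q_n)$ such that, with $q_0=p_{n+1}=\varepsilon$,
\begin{align}
q_iv_i&=u_ip_{i+1} &&(0\le i\le n),\label{eq:constants}\\
p_ih(x_i)&=h(x_i)q_i &&(1\le i\le n).\label{eq:variables}
\end{align}
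\end{lemma}
\begin{proof}
Applying \eqref{eq:constants} and \eqref{eq:variables} alternately from left to right turns $q_0h(V)$ into $h(U)p_{n+1}$, so they imply $h(U)=h(V)$. Conversely, let $h$ be a solution. Cut $U$ and $V$ just before $x_i$, obtaining prefixes $U'$ and $V'$, and put $p_i=h(U')^{-1}h(V')$. Define $q_i$ likewise by cutting just after $x_i$. Then \eqref{eq:constants} and \eqref{eq:variables} hold by cancellation. The words $h(U')$ and $h(V')$ are prefixes of one word. Their difference in length comes from constants only, so it is at most $|UV|$ in absolute value and is the same at both cuts. Hence $(p_i,q_i)$ is an offset pair.
\end{proof}

\begin{lemma}\label{lem:rotate}
For an offset pair $(p,q)$, an automaton for $\{w\in A^*\mid pw=wq\}$ can be built in polynomial time.
\end{lemma}
\begin{proof}
Since $pw=wq$ is equivalent to $p^{-1}w=wq^{-1}$, assume $p,q\in A^*$. The states are the cyclic rotations of $p$ (just $\varepsilon$ if $p=\varepsilon$). The initial state is $p$, and a state is final if it equals $q$. A letter $c$ leads from $r$ to $r'$ when $rc=cr'$. A path from $p$ to $q$ labelled $w$ gives $pw=wq$. Conversely, let $rw=wq$ for a state $r$. If $w=\varepsilon$, then $r=q$. If $w=cw'$, then $rc$ begins with $c$, so $rc=cr'$ for a rotation $r'$ of $r$, and $r'w'=w'q$. By induction, $w$ labels a path from $r$ to $q$.
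\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
For hardness, reduce from \textsc{Exact Cover}. Take the equation $x_1\cdots x_n=x_1\cdots x_n$, automata accepting $A^*$, and the constraint $\sum_{i:\,e\in S_i}|h(x_i)|=1$ for each element $e$.

For membership in NP, first append to both sides any variable that occurs only in the constraints. Guess the offset pairs and check~\eqref{eq:constants}. Let $B_i$ be the product of the given automaton for $x_i$, taken without $\varepsilon$-transitions, and the automaton of Lemma~\ref{lem:rotate} for $(p_i,q_i)$. By Lemma~\ref{lem:split}, it remains to choose one word accepted by each $B_i$ so that their lengths satisfy the constraints.

Let $B_i$ have $s$ states and Boolean adjacency matrix $M$. It accepts a word of length $\ell$ if and only if $M^\ell$ links an initial state to a final state. Call a pair $(e,d)$ with $0\le e,d\le 2^{s^2}$ \emph{good} if $M^e$ has this property and $M^e=M^{e+d}$. Such a pair has polynomially many bits and can be checked in polynomial time by repeated squaring. If $(e,d)$ is good, all numbers in $e+d\N$ are accepted lengths. Conversely, $M^t=M^{t+d}$ for some $0\le t<t+d\le2^{s^2}$, by the pigeonhole principle. So an accepted length $\ell$ is covered by the good pair $(\ell,0)$ if $\ell<t$, and by the good pair $(t+((\ell-t)\bmod d),\,d)$ otherwise.

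Guess a good pair $(e_i,d_i)$ for each $B_i$, and replace $|h(x_i)|$ by $e_i+d_i\mu_i$ in the length constraints. The instance is satisfiable if and only if, for some guesses, the resulting linear system has a solution with all $\mu_i\in\N$. The system has polynomial size, so this can be tested in NP.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For each of the seven predicates, undecidability over two or more letters comes down to one short formula relating $\ta^m$, $\tb^n$ and $\ta^{mn}$. The reduction uses no disjunction, and it uses negation only for $\Subword$, as~\cite{day} does. Our argument does not decide whether that negation can be avoided. It would also be interesting to have a comparably short proof for $\Abelian$ that starts from the halting problem instead of Hilbert's tenth problem.

\begin{thebibliography}{99}

\bibitem{buchi}
J.~R. B\"uchi and S. Senger. 1990. Definability in the existential theory of concatenation and undecidable extensions of this theory. In \emph{The Collected Works of J. Richard B\"uchi}. Springer, 671--683.

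\bibitem{ciobanu}
L. Ciobanu and A. Garreta. 2022. Group equations with abelian predicates. arXiv:2204.13946.

\bibitem{day}
J.~D. Day, V. Ganesh, P. He, F. Manea, and D. Nowotka. 2018. The satisfiability of extended word equations: The boundary between decidability and undecidability. arXiv:1802.00523.

\bibitem{dayRP}
J.~D. Day, V. Ganesh, P. He, F. Manea, and D. Nowotka. 2018. The satisfiability of word equations: Decidable and undecidable theories. In \emph{Proc. RP 2018} (LNCS), Vol.~11123.

\bibitem{dmn}
J.~D. Day, F. Manea, and D. Nowotka. 2017. The hardness of solving simple word equations. In \emph{Proc. MFCS 2017} (LIPIcs), Vol.~83. 18:1--18:14.

\bibitem{gambhir}
S. Gambhir. 2026. Satisfiability of word equations with length constraints is undecidable. arXiv:2612.13897.

\bibitem{halfon}
S. Halfon, P. Schnoebelen, and G. Zetzsche. 2017. Decidability, complexity, and expressiveness of first-order logic over the subword ordering. In \emph{Proc. LICS 2017}. Numbering as in arXiv:1701.07470.

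\bibitem{karp}
R.~M. Karp. 1972. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}. Plenum, 85--103.

\bibitem{lin}
A.~W. Lin and R. Majumdar. 2021. Quadratic word equations with length constraints, counter systems, and Presburger arithmetic with divisibility. \emph{Log. Methods Comput. Sci.} 17, 4, 4:1--4:20.

\bibitem{makanin}
G.~S. Makanin. 1977. The problem of solvability of equations in a free semigroup. \emph{Math. USSR Sbornik} 32, 2, 129--198.

\bibitem{mansutti}
A. Mansutti and M. Starchak. Undecidability of word equations with length constraints via a ternary Euclidean algorithm. arXiv:2612.41401.

\bibitem{matiyasevich}
Y.~V. Matiyasevich. 1993. \emph{Hilbert's Tenth Problem}. MIT Press.

\bibitem{nepeivoda}
A. Nepeivoda. 2021. Program specialization as a tool for solving word equations. arXiv:2109.02812.

\bibitem{papadimitriou}
C.~H. Papadimitriou. 1981. On the complexity of integer programming. \emph{J. ACM} 28, 4, 765--768.

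\end{thebibliography}

\end{document}
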